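# Stochastic Primal-Dual Coordinate Methods with Nonadditive Core Functions for Composite Optimization with Composite Cone-constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal-dual coordinate method SPDCL of Zhu and Zhao (2019) is formulated with a general strongly convex core function. We ask whether this function may couple the $N$ blocks, so that work done on one block also moves the others. For SPDCL it may not. For every nonadditive core function and all constant step sizes, there is a quadratic program with one linear constraint on which the method almost surely fails to converge. A change in the multiplier update removes the obstruction. The new method converges almost surely for every core function, with expected error $O(N/t)$. The constant requires strong convexity of the core only with respect to the largest block norm. For every core defined by a correlation matrix, the constraint term of the bound is optimal among span methods. For solutions of bounded total variation, a dyadic core improves this term by a factor of order $\sqrt N/\log N$ over every additive core.

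## I. Introduction

A block coordinate method reads one block of the data in each iteration, and it normally changes only the matching block of variables. These are separate restrictions. The first keeps the subproblems small. The second wastes information whenever the blocks of the solution resemble each other, as decisions for consecutive periods or similar scenarios often do.

We study this issue for Composite Optimization with Composite Cone-constraints (COCC):
$$
\text{(P):}\qquad \min_{u\in\mathbf U}\ F(u)=G(u)+J(u)\qquad\text{s.t.}\quad \Theta(u)=\Omega(u)+\Phi(u)\in-\mathbf C .
$$
Here $\mathbf C\subset\mathbb R^m$ is a closed convex cone, and $G$ and $\Omega$ are smooth. The remaining data split into $N\ge2$ blocks:
$$
\mathbf U=\mathbf U_1\times\dots\times\mathbf U_N\subset\mathbb R^n,\qquad J(u)=\sum_iJ_i(u_i),\qquad \Phi(u)=\sum_i\Phi_i(u_i).
$$

The method SPDCL [1] suggests a way to drop the second restriction. Its primal step minimizes, over all of $\mathbf U$, a model of one random block plus the Bregman distance of a *core function* $K$. If $K$ is *additive*, that is, $K(u)=\sum_iK_i(u_i)$, only the selected block moves. Otherwise $K$ carries the step to the other blocks. Does the method work with a nonadditive core, and can such a core make it faster?

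### A. Related works

Core functions come from the auxiliary problem principle; see Cohen and Zhu [3]. Zhu and Zhao state almost sure convergence for general cores, both for COCC [1, Theorem 3] and for linear constraints [2, Theorem 1]. Additivity appears there as an optional choice. Both proofs, however, use that $u^{k+1}-u^k$ vanishes outside the selected block.

Other randomized primal-dual methods with $O(N/t)$ rates build this property into the algorithm. Examples are those of Gao, Xu and Zhang [4], Xu [5], Chambolle et al. [6] and Hamedani et al. [7]. The last of these explicitly requires a separable Bregman distance. The Bregman and variable metric coordinate methods of [8], [9] likewise change the geometry within a block. Methods that dualize the $J_i$, as [6] allows, can use any quadratic primal metric, but their bounds involve the subgradients of $J$ at the solution. We know of no convergent primal-dual coordinate method for COCC with a nonadditive core.

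Several of our tools are borrowed. Extrapolation by $N$ times a block increment is from [6], [7], and correcting after the projection follows Tseng [10]. The passage from cluster points to convergence follows [11], and keeping the supremum inside the expectation follows [12]. Our recovery step combines smoothing [13] with randomized coordinate descent [14]. The dyadic core is based on the binary tree construction of [15]. The lower bounds use chains as in [16], and the $\sqrt N$ gain is analogous to the gain of randomized finite-sum methods [17].

### B. Main contributions and outline of this paper

1. SPDCL fails for **every** nonadditive core, however weak the coupling and however small the constant steps (Theorem 2). The two convergence theorems cited above are therefore false without additivity.
2. With the same primal subproblem and a different multiplier update, **every** core gives almost sure convergence (Theorem 1). The expected error is $O(N/t)$, with no dependence on the condition number of the core (Theorem 3).
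3. The constraint term of this bound is optimal among span methods for every correlation core. It can be smaller by a factor of order $\sqrt N/\log N$ than the error attainable with any additive core (Theorem 4).

Section II collects the preliminaries, and Section III presents the method. Section IV treats convergence and its failure. Section V gives the upper and lower bounds. Two lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations and assumptions

Norms without a subscript are Euclidean. We write $\Pi$ for the projection onto the dual cone $\mathbf C^*$, and $\mathcal P_\mu$ for the projection onto the ball of radius $\mu$ centered at $0$. The Lagrangian is $L(u,p)=F(u)+\langle p,\Theta(u)\rangle$ on $\mathbf U\times\mathbf C^*$.

**Assumption 1.**

(i) Each $\mathbf U_i$ is closed and convex. Each $J_i$ is proper, closed and convex, and may take the value $+\infty$.

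(ii) $G$ is convex, with $B_G$-Lipschitz gradient on $\mathbf U$.

(iii) $\Omega$ is continuously differentiable. For $p\in\mathbf C^*$, the functions $\langle p,\Omega\rangle$ and $\langle p,\Phi_i\rangle$ are convex, and
$$\langle p,\Omega(v)-\Omega(u)-\nabla\Omega(u)(v-u)\rangle\le\tfrac T2\|p\|\|v-u\|^2\qquad(u,v\in\mathbf U).$$

(iv) $\|\nabla_i\Omega\|\le\tau_1$ on $\mathbf U$ and $\Phi_i$ is $\tau_2$-Lipschitz on $\mathbf U_i$ for every $i$. We fix $\tau>0$ with $\tau\ge\tau_1+\tau_2$.

(v) $L$ has a saddle point $(u^*,p^*)$ with $\|p^*\|<\mu$.

Thus $\tau$ is a Lipschitz constant for one block at a time. Put $\bar B=B_G+T\mu$ and $\mathbf P=\{p\in\mathbf C^*:\|p\|\le\mu\}$. We measure the error of $u\in\mathbf U$ by
$$
\mathcal E(u)=F(u)-F(u^*)+\mu\|\Pi(\Theta(u))\|=\max_{p\in\mathbf P}L(u,p)-F(u^*).
$$
The saddle point inequality gives $F(u)-F(u^*)\ge-\|p^*\|\|\Pi(\Theta(u))\|$. Hence $\|\Pi(\Theta(u))\|\le\mathcal E(u)/(\mu-\|p^*\|)$, and $\mathcal E$ controls both feasibility and suboptimality.

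**Assumption 2.** $K:\mathbb R^n\to\mathbb R$ is $\beta$-strongly convex and has a $B$-Lipschitz gradient. It is scaled so that
$$
D(v,u):=K(v)-K(u)-\langle\nabla K(u),v-u\rangle\ \ge\ \tfrac12\max_i\|v_i-u_i\|^2. \tag{1}
$$

Condition (1) is only a normalization, since $K/\beta$ always satisfies it. It can hold with $\beta$ of order $1/N$. Neither $\beta$ nor $B$ will appear in our rates.

### B. The auxiliary problem and SPDCL

For $u\in\mathbf U$ and $q\in\mathbf C^*$, define the models
$$
\begin{aligned}
\Theta_u(v)&=\Omega(u)+\nabla\Omega(u)(v-u)+\Phi(v),\\
\mathcal L_{u,q}(v)&=G(u)+\langle\nabla G(u),v-u\rangle+J(v)+\langle q,\Theta_u(v)\rangle .
\end{aligned}
$$
By Assumption 1, for $v\in\mathbf U$,
$$
\mathcal L_{u,q}(v)\le L(v,q)\le\mathcal L_{u,q}(v)+\tfrac12(B_G+T\|q\|)\|v-u\|^2. \tag{2}
$$
Up to a constant, $\mathcal L_{u,q}(v)$ is the sum of the convex functions
$$
\mathcal L^i_{u,q}(v_i)=\langle\nabla_iG(u),v_i\rangle+J_i(v_i)+\langle q,\nabla_i\Omega(u)v_i+\Phi_i(v_i)\rangle .
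$$

Throughout, $i(0),i(1),\dots$ are independent and uniform on $\{1,\dots,N\}$, and $\mathbb E_k$ is the expectation given $i(0),\dots,i(k-1)$. The auxiliary problem of [1] is
$$
(\mathrm{AP}^k)\qquad u^{k+1}=\arg\min_{v\in\mathbf U}\ \mathcal L^{i(k)}_{u^k,q^k}(v_{i(k)})+\frac1\epsilon D(v,u^k).
$$
SPDCL combines it with
$$
q^k=\Pi(p^k+\gamma\Theta(u^k)),\qquad p^{k+1}=\mathcal P_\mu\Big(p^k+\frac\rho\gamma\big[\Pi(p^k+\gamma\Theta(u^{k+1}))-p^k\big]\Big). \tag{3}
$$
In [1], $\rho=\gamma/(2N-1)$, and $\epsilon$ follows a rule that is constant when $T=0$. The variants in [1, Remark 2] and [2] omit $\mathcal P_\mu$.

We use two standard facts. First, if $v^+$ minimizes $\phi+D(\cdot,u)$ with $\phi$ proper, closed and convex, then [18]
$$
\phi(v^+)-\phi(v)\le D(v,u)-D(v,v^+)-D(v^+,u)\qquad\text{for all }v. \tag{4}
$$
Second, if nonnegative adapted sequences satisfy $\mathbb E_ka_{k+1}\le a_k+b_k$ and $\sum_kb_k<\infty$ almost surely, then $a_k$ converges almost surely (Robbins and Siegmund [19]).

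### C. The properties of correlation cores

Suppose that all blocks lie in one space $\mathbb R^{n_0}$. Let $S$ be a positive definite $N\times N$ matrix with unit diagonal. Its *correlation core* is
$$
K(u)=\tfrac12\|u\|_S^2,\qquad\|u\|_S^2=\sum_{i,j}(S^{-1})_{ij}\langle u_i,u_j\rangle .
$$
For an example, let $h=1+\lceil\log_2N\rceil$. For each $l=0,\dots,h-1$, cut $\{1,\dots,N\}$ into consecutive intervals of length $2^l$, the last possibly shorter. The *dyadic core* has $S=h^{-1}\sum_I\mathbf 1_I\mathbf 1_I^\top$, where the sum runs over the intervals of all $h$ partitions. Put
$$
\mathrm{TV}(u)=\|u_N\|+\sum_{j<N}\|u_j-u_{j+1}\|.
$$

**Proposition 1.**

(i) Every correlation core satisfies (1). If $\mathbf U=\mathbb R^n$ and $i=i(k)$, the solution of $(\mathrm{AP}^k)$ is
$$
u_j^{k+1}=u_j^k+S_{ji}\Delta\quad(1\le j\le N),\qquad\Delta=\arg\min_\Delta\ \mathcal L^i_{u^k,q^k}(u_i^k+\Delta)+\frac{\|\Delta\|^2}{2\epsilon}.
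$$

(ii) For the dyadic core, $\|u\|_S\le\min\{\sqrt h\,\|u\|,\ h\,\mathrm{TV}(u)\}$.

*Proof.* (i) The $S$-inner product of any $v$ with $(S_{ji}\Delta)_j$ is $\langle v_i,\Delta\rangle$. So $(S_{ji}\Delta)_j$ has the least $S$-norm among vectors with $i$th block $\Delta$, and this norm is $\|\Delta\|$. Both claims follow.

(ii) The singletons give $S\succeq I/h$, which is the first bound. Write $S=EE^\top$, where $E$ has columns $\mathbf 1_I/\sqrt h$. Then $(Ew)^\top S^{-1}Ew\le\|w\|^2$ for all $w$. Each set $\{1,\dots,j\}$ is a disjoint union of at most $h$ intervals, so its indicator equals $Ew$ with $\|w\|\le h$. Now apply the triangle inequality to $u=\sum_j\mathbf 1_{\{1,\dots,j\}}\otimes(u_j-u_{j+1})$, where $u_{N+1}=0$. ∎

A correlation core thus needs only the ordinary proximal step of one block. If Assumption 1(ii)–(iv) hold on $\mathbb R^n$, the sets $\mathbf U_i$ can be absorbed into the $J_i$.

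## III. Stochastic primal-dual coordinate method with block feedback

For equality constraints and without $\mathcal P_\mu$, the update (3) reads
$$
q^{k+1}=q^k+\rho\,\Theta(u^{k+1})+\gamma\big[\Theta(u^{k+1})-\Theta(u^k)\big]. \tag{5}
$$
The bracket records the effect of every block that moved. We replace it by the effect of the selected block alone. The parameters are
$$
\gamma>0,\qquad\rho=\frac\gamma N,\qquad0<\epsilon\le\frac1{2(\bar B+\gamma\tau^2)}. \tag{6}
$$

---

**Stochastic Primal-Dual Coordinate method with block Feedback (SPDCF)**

Initialize $u^0\in\mathbf U$ and $p^0\in\mathbb R^m$. For $k=0,1,\dots$:

1. Set $q^k=\Pi(p^k+\rho\,\Theta(u^k))$.
2. Draw $i=i(k)$ and compute $u^{k+1}$ from $(\mathrm{AP}^k)$.
3. Set $p^{k+1}=q^k+\gamma\big[\nabla_i\Omega(u^k)(u_i^{k+1}-u_i^k)+\Phi_i(u_i^{k+1})-\Phi_i(u_i^k)\big]$.

---

The unselected blocks move without regard to their $J_j$, so $F(u^k)$ may be infinite. To obtain a rate, we recover the output by $N+\lceil2N\ln N\rceil$ ordinary block steps. Let $I_i$ be the map that keeps block $i$ and sets the others to zero.

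---

**Recovery after $t\ge N$ iterations**

Put $\eta=N\epsilon/t$, $\nu=\gamma t/N$ and $q(v)=\operatorname{Proj}_{\mathbf P}(\nu\Theta(v))$.

1. Set $z=\operatorname{Proj}_{\mathbf U}\Big(\frac1t\sum_{k<t}\big[u^k+N I_{i(k)}(u^{k+1}-u^k)\big]\Big)$.
2. Set $v=\arg\min_{w\in\mathbf U}\ \mathcal L_{z,q(z)}(w)+\frac{N+1}{2\eta}\|w-z\|^2$.
3. Repeat $\lceil2N\ln N\rceil$ times: draw $i$ uniformly and replace $v_i$ by
$$\arg\min_{w_i\in\mathbf U_i}\ \mathcal L^i_{v,q(v)}(w_i)+\tfrac1{2\eta}\|w_i-z_i\|^2+\tfrac1{2\eta}\|w_i-v_i\|^2 .$$

Return $\tilde u_t=v$.

---

## IV. Convergence analysis

Let $u^{k,i}$ be the solution of $(\mathrm{AP}^k)$ when $i(k)=i$. We take one block from each of these $N$ candidates:
$$
\hat u^k=(u_1^{k,1},\dots,u_N^{k,N})\in\mathbf U\cap\operatorname{dom}J,\qquad d^k=\hat u^k-u^k .
$$
This point is used only in the analysis. Define also
$$
\begin{aligned}
\delta_i^k&=\nabla_i\Omega(u^k)d_i^k+\Phi_i(\hat u_i^k)-\Phi_i(u_i^k),\qquad
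\zeta^k=N\delta^k_{i(k)}-\sum_i\delta_i^k,\\
\pi^k&=\langle q^k,\zeta^k\rangle+\frac\gamma2\Big(N\|\delta^k_{i(k)}\|^2-\sum_i\|\delta_i^k\|^2\Big).
\end{aligned}
$$
Then $p^{k+1}=q^k+\gamma\delta^k_{i(k)}$, and
$$
\|\delta_i^k\|\le\tau\|d_i^k\|,\qquad\mathbb E_k\zeta^k=0,\qquad\mathbb E_k\pi^k=0,\qquad\mathbb E_k\|\zeta^k\|^2\le N\tau^2\|d^k\|^2. \tag{7}
$$

**Lemma 1 (One-step estimate).** Let Assumptions 1 and 2 and (6) hold. Along every path of SPDCF, for all $u\in\mathbf U\cap\operatorname{dom}J$ and $p\in\mathbf C^*$,
$$
\begin{aligned}
L(\hat u^k,p)-L(u,q^k)\le{}&\frac N\epsilon\Big[D(u,u^k)-\frac1N\sum_iD(u,u^{k,i})\Big]\\
&+\frac1{2\rho}\big[\|p-p^k\|^2-\|p-p^{k+1}\|^2-\|q^k-p^k\|^2\big]\\
&-\Big[\frac1{4\epsilon}-\frac T2(\|p\|-\mu)\Big]\|d^k\|^2-\langle p,\zeta^k\rangle+\pi^k .
\end{aligned} \tag{8}
$$

The proof is in the Appendix.

**Theorem 1 (Almost sure convergence for every core).** Under the assumptions of Lemma 1, the sequence $(u^k,p^k)$ of SPDCF converges almost surely to a saddle point of $L$, and $q^k-p^k\to0$.

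*Proof.* Put $\Lambda^k(u,p)=\frac N\epsilon D(u,u^k)+\frac1{2\rho}\|p-p^k\|^2$. If $(u,p)$ is a saddle point, the left side of (8) is nonnegative. Hence
$$
\mathbb E_k\Lambda^{k+1}(u,p)\le\Lambda^k(u,p)-\frac{\|q^k-p^k\|^2}{2\rho}-\Big[\frac1{4\epsilon}-\frac T2(\|p\|-\mu)\Big]\|d^k\|^2. \tag{9}
$$
Taking $(u,p)=(u^*,p^*)$ and summing gives
$$
\sum_k\mathbb E\|d^k\|^2\le4\epsilon\Lambda^0(u^*,p^*),\qquad\sum_k\mathbb E\|q^k-p^k\|^2<\infty. \tag{10}
$$
By (9), (10) and the Robbins–Siegmund lemma, $\Lambda^k(u,p)$ converges almost surely for each saddle point. In particular the iterates are almost surely bounded, so the functions $\Lambda^k$ are equi-Lipschitz on bounded sets. Using a countable dense set of saddle points, we obtain one event of probability one on which $\Lambda^k$ converges at every saddle point, $d^k\to0$ and $q^k-p^k\to0$.

Fix a path in this event. The point $u^{k,i}$ minimizes $D(\cdot,u^k)$ over $\{v\in\mathbf U:v_i=\hat u^k_i\}$. Comparison with $u^k+I_id^k$ gives $\beta\|u^{k,i}-u^k\|^2\le B\|d_i^k\|^2\to0$. Also $\zeta^k$, $\pi^k$ and $p^{k+1}-p^k$ tend to zero. So the right side of (8) tends to zero for each $(u,p)$.

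Let $(\bar u,\bar p)$ be a cluster point. It lies in $\mathbf U\times\mathbf C^*$, and lower semicontinuity gives $L(\bar u,p)\le L(u,\bar p)$ for all $(u,p)$. Thus it is a saddle point. The convergent sequence $\Lambda^k(\bar u,\bar p)$ has a subsequence tending to zero, so $(u^k,p^k)\to(\bar u,\bar p)$. ∎

We now show that the change of multiplier update was necessary. Suppose that a free variable enters the constraint with a small coefficient $\alpha$. Through the core, each of its updates displaces a second, stiff variable, which returns only when its own block is selected. In the meantime the displacement feeds the multiplier, and we can choose the sign so that the multiplier grows. This effect has order $\alpha$, while the damping from the penalty has order $\alpha^2$. The next lemma makes this precise.

**Lemma 2 (Repulsion).** Fix positive $\epsilon,\gamma,\rho,\kappa,\chi$ and real $\sigma,\omega$ with $\sigma\omega<0$ and $\epsilon\gamma\chi\sigma^2\le\frac12$. For $\alpha>0$, put
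$$\theta(x,y)=\alpha\kappa x+(\sigma+\alpha\omega/\chi)y,\qquad q=p+\gamma\theta(x,y).$$
Define linear maps $M_i:X=(x,p,y)\mapsto(x^+,p^+,y^+)$ by
$$
(x^+,y^+)=\begin{cases}(x-\epsilon\alpha q,\ \ y-\epsilon\alpha\omega q),&i=1,\\[2pt]
\Big(x,\ \ \dfrac{y-\epsilon\chi\sigma q}{1+\epsilon\chi\alpha^{-2}}\Big),&i=2,\\[6pt]
(x,\ y),&i\ge3,\end{cases}
\qquad p^+=p+\rho\,\theta(x^+,y^+). \tag{11}
$$
For all sufficiently small $\alpha$, the following holds. If maps $g_i$ satisfy $\|g_i(X)-M_iX\|\le\alpha^3\|X\|$ on $\mathbb R^3$, and $X^{k+1}=g_{i(k)}(X^k)$ with $X^0\ne0$, then almost surely
$$\liminf_{k\to\infty}k^{-1}\log\|X^k\|>0 .$$

The proof is in the Appendix.

**Theorem 2 (SPDCL fails for every nonadditive core).** Let $K$ satisfy Assumption 2 and be nonadditive. Let $\epsilon,\gamma,\rho,\tau,\mu>0$ be arbitrary. There is a problem satisfying Assumption 1, with $G=0$, $\Omega=0$, $\mathbf U=\mathbb R^n$, quadratic $J$, one linear equality constraint and a saddle point $(u^*,0)$, such that SPDCL started at $u^0=u^*$ and any $p^0\ne0$ behaves as follows.

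(i) With or without $\mathcal P_\mu$, the distance from $(u^k,p^k)$ to the set of saddle points almost surely does not tend to zero.

(ii) If $K$ is quadratic and $\mathcal P_\mu$ is omitted, then almost surely this distance grows exponentially, and $\Theta(\frac1t\sum_{k=1}^tu^k)$ is unbounded.

*Proof.* The conjugate $K^*$ has a Lipschitz gradient. So $\nabla K^*$ is differentiable almost everywhere, with a symmetric Jacobian $H$ satisfying $B^{-1}I\preceq H\preceq\beta^{-1}I$. If the off-diagonal blocks of $H$ vanished almost everywhere, each Lipschitz map $\nabla_iK^*$ would depend on block $i$ only. Then $K^*$, and hence $K$, would be additive.

We may therefore choose such a point $s^*$ and scalar coordinates $a,b$ in different blocks, say blocks 1 and 2, with $H_{ab}\ne0$. Translate $u$ by $\nabla K^*(s^*)$ and subtract a linear function from $K$. Then $\nabla K(0)=0$, and $s=\nabla K(u)$ satisfies $u=Hs+o(\|s\|)$. Put
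$$
\omega=H_{ab},\qquad\chi=H_{bb},\qquad\kappa=H_{aa}-\omega^2/\chi>0 .
$$
Choose $\sigma$ with $\sigma\omega<0$ and $2\sigma^2\le\min\{\tau^2,\beta/(\epsilon\gamma)\}$. Take $\alpha\le|\sigma|$ small enough for Lemma 2, and consider
$$
\min\ \frac{u_b^2}{2\alpha^2}\qquad\text{s.t.}\quad\Phi(u)=\alpha u_a+\sigma u_b=0 .
$$
Its saddle points are given by $u_a=u_b=p=0$, and we take $u^*=0$. The optimality condition of $(\mathrm{AP}^k)$ is
$$
s^{k+1}-s^k=\begin{cases}-\epsilon\alpha q^ke_a,&i(k)=1,\\-\epsilon(\sigma q^k+\alpha^{-2}u_b^{k+1})e_b,&i(k)=2,\\0,&i(k)\ge3.\end{cases} \tag{12}
$$
Since $s^0=0$, the sequence $s^k$ stays in the plane spanned by $e_a$ and $e_b$.

On this plane the map $s\mapsto(u_a,u_b)$ is Lipschitz and strongly monotone. Hence $x=s_a$ and $y=u_b$ are bi-Lipschitz coordinates, and the norm of $X=(x,p,y)$ is comparable to the distance from the saddle points. Moreover,
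$$
s_b=\frac{y-\omega x}\chi+o(|x|+|y|),\qquad u_a=\kappa x+\frac\omega\chi y+o(|x|+|y|).
$$
Write the iteration as $X^{k+1}=f_{i(k)}(X^k)$. Each $f_i$ is Lipschitz and fixes $0$, and $\mathcal P_\mu$ is inactive near $0$. Substitution into (3) and (12) gives $f_i(X)=M_iX+o(\|X\|)$.

No $f_i$ maps a nonzero state to zero. Indeed, if $f_i(X)=0$, the new values of $u$, $s$ and $p$ vanish, so (3) gives $p=0$. Then (12) gives
$$
\|s\|\le\epsilon\gamma|\sigma||\Theta(u)|\le\sqrt2\,\epsilon\gamma\sigma^2\|s\|/\beta\le\|s\|/\sqrt2 .
$$
Thus $X=0$. It follows that $X^k\ne0$ for all $k$.

(i) Choose $r_0>0$ with $\|f_i(X)-M_iX\|\le\alpha^3\|X\|$ for $\|X\|\le r_0$. Let $g_i=f_i$ on this ball and $g_i=M_i$ outside it. For any $k_0$, start the $g$-chain at $X^{k_0}$ and drive it by the same indices. By Lemma 2 it leaves the ball almost surely, and until then it agrees with $X^k$. Hence $\limsup_k\|X^k\|\ge r_0$ almost surely.

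(ii) Here $f_i=M_i$, so Lemma 2 gives exponential growth. Also $\Theta(\frac1t\sum_{k=1}^tu^k)=(p^t-p^0)/(\rho t)$. If this were bounded, then $p^t$, $\Theta(u^t)$ and $q^t$ would be $O(t)$. By (11), $X^t$ would be $O(t^2)$, a contradiction. ∎

**Corollary 1.** Fix $K$, $B_G$ and $\tau$, and consider the problems satisfying Assumption 1 with affine $\Theta$ and $\mathbf C=\{0\}$. There are constants $\epsilon,\gamma,\rho>0$ for which SPDCL without $\mathcal P_\mu$ converges almost surely to a saddle point, on all these problems and from all starting points, if and only if $K$ is additive.

*Proof.* Necessity is Theorem 2. If $K$ is additive, choose the parameters by (6) with $T=0$. Only one block moves, so $\delta^k_{i(k)}=\Theta(u^{k+1})-\Theta(u^k)$ and SPDCF also satisfies (5). Started with the same $(u^0,q^0)$, the two methods generate the same $(u^k,q^k)$. Theorem 1 applies, and the SPDCL multiplier $q^k-\gamma\Theta(u^k)$ has the same limit as $q^k$. ∎

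## V. Convergence rate analysis

In this section $p^0=0$, $D_0=D(u^*,u^0)$ and $\hat u_t=\frac1t\sum_{k<t}\hat u^k$.

**Theorem 3 (Expected suboptimality and feasibility).** Under the assumptions of Lemma 1:

(i) For $t\ge1$, $\displaystyle\ \mathbb E\,\mathcal E(\hat u_t)\le\frac Nt\Big(\frac{D_0}\epsilon+\frac{\mu^2}\gamma\Big)$.

(ii) For $t\ge N$, the computed point satisfies $\displaystyle\ \mathbb E\,\mathcal E(\tilde u_t)\le\frac Nt\Big(\frac{5D_0}\epsilon+\frac{7\mu^2}{2\gamma}\Big)$.

(iii) If $R>0$, $R^2\ge2D_0$, $\gamma=\mu/(\tau R)$ and $\epsilon$ is the largest value allowed by (6), then for $t\ge N$,
$$
\mathbb E\,\mathcal E(\tilde u_t)\le\frac Nt\big(5\bar BR^2+9\tau\mu R\big). \tag{13}
$$

*Proof.* (i) Take $u=u^*$ in (8) and use $L(u^*,q^k)\le F(u^*)$. Sum over $k<t$, use the convexity of $L(\cdot,p)$, and maximize over $p\in\mathbf P$ on each path. Then take expectations. With $\Sigma=\sum_{k<t}\mathbb E\|d^k\|^2$, this gives
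$$
t\,\mathbb E\,\mathcal E(\hat u_t)\le\frac{ND_0}\epsilon+\frac{N\mu^2}{2\gamma}-\frac\Sigma{4\epsilon}+\mu\,\mathbb E\Big\|\sum_{k<t}\zeta^k\Big\| .
$$
The $\zeta^k$ are martingale differences. By (7) and (6), the last term is at most
$$
\mu\tau\sqrt{N\Sigma}\le\frac{N\mu^2}{2\gamma}+\frac{\gamma\tau^2}2\Sigma\le\frac{N\mu^2}{2\gamma}+\frac\Sigma{4\epsilon}.
$$

(ii) Note that $I_{i(k)}(u^{k+1}-u^k)=I_{i(k)}d^k$. The vectors $NI_{i(k)}d^k-d^k$ are martingale differences with conditional second moment at most $N\|d^k\|^2$. Since $\hat u_t\in\mathbf U$, the bound (10) gives
$$
\frac1\eta\,\mathbb E\|z-\hat u_t\|^2\le\frac{N\Sigma}{\eta t^2}\le\frac Nt\Big(\frac{4D_0}\epsilon+\frac{2\mu^2}\gamma\Big). \tag{14}
$$

Now condition on the first $t$ iterations. The function
$$\psi(\theta)=\max_{q\in\mathbf P}\Big\{\langle q,\theta\rangle-\frac{\|q\|^2}{2\nu}\Big\}$$
has the $\nu$-Lipschitz gradient $\operatorname{Proj}_{\mathbf P}(\nu\theta)$, and $0\le\mu\|\Pi(\theta)\|-\psi(\theta)\le\mu^2/(2\nu)$. Define on $\mathbf U$
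$$
\begin{aligned}
\mathcal H(w)&=F(w)+\psi(\Theta(w))+\tfrac1{2\eta}\|w-z\|^2,\\
\mathcal H_v(w)&=\mathcal L_{v,q(v)}(w)-\tfrac1{2\nu}\|q(v)\|^2+\tfrac1{2\eta}\|w-z\|^2 .
\end{aligned}
$$
The function $\mathcal H$ is $1/\eta$-strongly convex. If $w$ and $v$ differ in at most $r\ge1$ blocks, then $\|\Theta(w)-\Theta(v)\|^2\le r\tau^2\|w-v\|^2$. Since $t\ge N$, we have $\eta(\bar B+\nu\tau^2)\le1$. Hence (2) and the smoothness of $\psi$ give
$$
\mathcal H_v(w)\le\mathcal H(w)\le\mathcal H_v(w)+\frac r{2\eta}\|w-v\|^2. \tag{15}
$$

Step 2 of the recovery minimizes $\mathcal H_z(w)+\frac N{2\eta}\|w-z\|^2$. By (15) with $r=N$, its result satisfies
$$\mathcal H(v)-\mathcal H(\hat u_t)\le\frac N{2\eta}\|z-\hat u_t\|^2.$$

Each repetition of step 3 minimizes the additive function $\phi(w)=\mathcal H_v(w)+\frac1{2\eta}\|w-v\|^2$ in one random block. As $\phi(v)=\mathcal H(v)$, (15) with $r=1$ shows that the new point $v^+$ satisfies
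$$
\mathbb E[\mathcal H(v^+)\mid v]\le\Big(1-\frac1N\Big)\mathcal H(v)+\frac1N\min_{\mathbf U}\phi .
$$
By (15) and strong convexity,
$$
\min_{\mathbf U}\phi\le\mathcal H\Big(\frac{v+\hat u_t}2\Big)+\frac{\|v-\hat u_t\|^2}{8\eta}\le\frac{\mathcal H(v)+\mathcal H(\hat u_t)}2 .
$$
Thus $\mathbb E[\mathcal H(v^+)\mid v]-\mathcal H(\hat u_t)\le(1-\frac1{2N})\big(\mathcal H(v)-\mathcal H(\hat u_t)\big)$. After $\lceil2N\ln N\rceil$ repetitions the expected difference is at most $\frac1{2\eta}\|z-\hat u_t\|^2$. Removing the conditioning, we obtain
$$
\mathbb E\,\mathcal E(\tilde u_t)\le\mathbb E\,\mathcal E(\hat u_t)+\frac1\eta\mathbb E\|z-\hat u_t\|^2+\frac{\mu^2}{2\nu}.
$$
Statement (i), (14) and $\nu=\gamma t/N$ give (ii).

(iii) Substitute the parameters into (ii). ∎

With the Euclidean core, $R=\|u^*-u^0\|$, and (13) has the familiar form of the rates for additive methods. With the dyadic core, Proposition 1 allows
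$$
R=\min\big\{\sqrt h\,\|u^*-u^0\|,\ h\,\mathrm{TV}(u^*-u^0)\big\},\qquad h=1+\lceil\log_2N\rceil. \tag{16}
$$
This never exceeds the Euclidean value by more than a factor $\sqrt h$, and it can be smaller by a factor $\sqrt N/h$. We next show that the gain is real and that the term $N\tau\mu R/t$ cannot be improved.

Both lower bounds use $F=0$, $\mathbf U=\mathbb R^n$, $\mathbf C=\{0\}$, affine $\Theta$ and the starting point $(0,0)$. Then $\bar B=0$ and $\mathcal E(u)=\mu\|\Theta(u)\|$.

For constraints $\Theta(u)=(A_iu_i-b_i)_{i\le N}$ with $u_i\in\mathbb R^{n_0}$, define a *span method* as follows. It keeps a subspace $\mathcal W\subset\mathbb R^{n_0}$, initially $\{0\}$. In one step it selects a block $i$ by any rule and adds to $\mathcal W$ one vector $A_i^\top q_i$ with $q_i\in\mathbb Rb_i+A_i\mathcal W$. Every block of its output lies in $\mathcal W$. This permits arbitrary linear mixing between blocks. It includes SPDCF with any correlation core, together with its recovery.

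**Theorem 4 (Lower bounds).** Let $\tau,\mu,R,V>0$ and $t\ge N$.

(i) There is a problem on which the output of every $t$-step span method satisfies
$$\mathcal E\ge\frac{N\tau\mu R}{9t},$$
and which has, for every correlation core, a solution with $\|u^*\|_S=R$.

(ii) If $t\le N^2/2$, there is a problem with scalar blocks and a solution with $\mathrm{TV}(u^*)=V$ that has the following property. For SPDCL or SPDCF, with any additive core and any step sizes, every linear combination $u$ of $u^0,\dots,u^t$ satisfies
$$\mathbb E\,\mathcal E(u)\ge\frac{N^{3/2}\tau\mu V}{17t}.$$

*Proof.* Let $\ell=\lceil2t/N\rceil\le3t/N$. For $c>0$ and $w\in\mathbb R^\ell$, define the chain
$$
\Gamma_c(w)=\frac\tau2\,(w_1-c,\ w_2-w_1,\ \dots,\ w_\ell-w_{\ell-1}).
$$
Its linear part has norm at most $\tau$, and it vanishes at $(c,\dots,c)$. By the Cauchy–Schwarz inequality,
$$
w_\ell=0\quad\Longrightarrow\quad\|\Gamma_c(w)\|^2\ge\frac{\tau^2c^2}{4\ell}. \tag{17}
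$$

(i) Let $n_0=N\ell$ and $c=R/\sqrt{N\ell}$. Split the coordinates of $\mathbb R^{n_0}$ into $N$ groups of size $\ell$. Let $A_iu_i-b_i$ be $\Gamma_c$ applied to the $i$th group of coordinates of $u_i$.

Let $w^j$ equal $c$ on group $j$ and $0$ elsewhere. Since $S_{ii}=1$, the point $u_i^*=\sum_jS_{ij}w^j$ is feasible. It satisfies $\|u^*\|_S^2=\sum_{i,j}S_{ij}\langle w^i,w^j\rangle=R^2$.

By induction, after block $i$ has been selected $r$ times, all vectors of $\mathcal W$ vanish beyond position $r$ of group $i$. At most $t/\ell\le N/2$ blocks are selected $\ell$ or more times. Applying (17) to the others gives
$$\|\Theta\|^2\ge\frac N2\cdot\frac{\tau^2c^2}{4\ell}=\frac{\tau^2R^2}{8\ell^2},$$
which proves (i).

(ii) Here $\ell\le N$. Form $g=\lfloor N/\ell\rfloor\ge N/(2\ell)$ disjoint groups of $\ell$ variables, and impose $\Gamma_V=0$ on each. The point $u^*=(V,\dots,V)$ is a solution.

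Give each group a counter $r$. It starts at $0$ and increases by one whenever variable $r+1$ of the group is selected. We claim that the variables beyond position $r$, and the multipliers of the rows beyond $r+1$, have always been zero. Indeed, the multipliers are linear combinations of past residuals. A variable beyond position $r+1$ therefore has a zero model $\mathcal L^i$ and stays fixed when selected. By additivity, selecting one variable moves no other. This proves the claim by induction.

After $t$ iterations, $\mathbb Er\le t/N\le\ell/2$. So the number $Y$ of groups with $r<\ell$ satisfies $\mathbb EY\ge g/2$, and $\mathbb E\sqrt Y\ge\mathbb EY/\sqrt g\ge\sqrt g/2$. By (17),
$$
\mathbb E\|\Theta(u)\|\ge\frac{\tau V}{2\sqrt\ell}\cdot\frac{\sqrt g}2\ge\frac{\tau V\sqrt N}{4\sqrt2\,\ell}\ge\frac{\tau VN^{3/2}}{17t}.\qquad∎
$$

**Remark 1.** For $t\ge N\ln N$, the recovery changes the number of block steps by at most a constant factor. In this range, Theorem 4(i) shows that (13) with $\bar B=0$ is optimal among span methods, up to an absolute constant, for every correlation core. On the problem of Theorem 4(ii), (13) and (16) give an error of at most $9Nh\tau\mu V/t$. This beats every additive core by a factor of order $\sqrt N/\log N$. The proof of (ii) applies equally to the methods of [4]–[7] when they sample one of these blocks uniformly.

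**Remark 2.** Our bounds count block subproblems, each with one evaluation of $\Theta$, $\nabla_iG$ and $\nabla_i\Omega$. A nonadditive core moves many blocks and can make these evaluations more expensive. The gain is thus in the number of block solves, and need not carry over to arithmetic cost. We do not claim that the term $\bar BR^2$ in (13) is optimal.

## Appendix

*Proof of Lemma 1.* For each $i$, apply (4) to the problem defining $u^{k,i}$ and use (1):
$$
\epsilon\big[\mathcal L^i_{u^k,q^k}(\hat u_i^k)-\mathcal L^i_{u^k,q^k}(u_i)\big]\le D(u,u^k)-D(u,u^{k,i})-\tfrac12\|d_i^k\|^2 .
$$
Summing over $i$ and using the left inequality in (2), we get
$$
\mathcal L_{u^k,q^k}(\hat u^k)-L(u,q^k)\le\frac1\epsilon\sum_i\big[D(u,u^k)-D(u,u^{k,i})\big]-\frac{\|d^k\|^2}{2\epsilon}. \tag{18}
$$

The projection defining $q^k$ gives
$$
2\rho\langle p-q^k,\Theta(u^k)\rangle\le\|p-p^k\|^2-\|p-q^k\|^2-\|q^k-p^k\|^2 .
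$$
The update $p^{k+1}=q^k+N\rho\,\delta^k_{i(k)}$ gives
$$
2\rho\langle p-q^k,N\delta^k_{i(k)}\rangle=\|p-q^k\|^2-\|p-p^{k+1}\|^2+\gamma^2\|\delta^k_{i(k)}\|^2 .
$$
Add these two relations and use $\Theta(u^k)+N\delta^k_{i(k)}=\Theta_{u^k}(\hat u^k)+\zeta^k$. By (7) and the definition of $\pi^k$,
$$
\begin{aligned}
\langle p-q^k,\Theta_{u^k}(\hat u^k)\rangle\le{}&\frac1{2\rho}\big[\|p-p^k\|^2-\|p-p^{k+1}\|^2-\|q^k-p^k\|^2\big]\\
&+\frac{\gamma\tau^2}2\|d^k\|^2-\langle p,\zeta^k\rangle+\pi^k .
\end{aligned} \tag{19}
$$

Finally, the right inequality in (2), with multiplier $p$, gives
$$
L(\hat u^k,p)\le\mathcal L_{u^k,q^k}(\hat u^k)+\langle p-q^k,\Theta_{u^k}(\hat u^k)\rangle+\frac{B_G+T\|p\|}2\|d^k\|^2 .
$$
Combining this with (18), (19) and $\frac12(\bar B+\gamma\tau^2)\le\frac1{4\epsilon}$ proves (8). ∎

*Proof of Lemma 2.* All implied constants, and the positive constants $c_1,c_2,c_3$, depend only on $N$ and the fixed parameters. Write $\xi=(x,p)$.

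*Step 1: one iteration.* By (11), the image of $X$ under $g_i$ satisfies
$$
\begin{aligned}
x^+&=x-\epsilon\alpha p\,\mathbf 1_{\{i=1\}}+O(e),\\
y^+&=y-\epsilon\alpha\omega p\,\mathbf 1_{\{i=1\}}+O(e)\quad(i\ne2),\qquad y^+=O(\alpha^2\|X\|)\quad(i=2),\\
p^+&=p+\rho\alpha\kappa x+\rho\sigma y^++O(e),
\end{aligned} \tag{20}
$$
where $e=\alpha|y|+\alpha^2\|X\|$. The matrices $M_i$ are bounded as $\alpha\to0$. We have $\det M_i=1+O(\alpha)$ for $i\ne2$, and
$$
\det M_2=\frac{1-\epsilon\gamma\chi\sigma^2+O(\alpha)}{1+\epsilon\chi\alpha^{-2}} .
$$
So all singular values are at least $c_1\alpha^2$. Consequently, for any fixed norm $\|\cdot\|_*$ and small $\alpha$,
$$
\big|\log\|g_i(X)\|_*-\log\|X\|_*\big|\le\lambda:=3\log(1/\alpha)\qquad(X\ne0). \tag{21}
$$

*Step 2: one cycle.* Cut the index sequence after each selection of block 2. The resulting cycles are independent and identically distributed, and their length $\ell$ is geometric with mean $N$. Let $r_j$ count the selections of block 1 in the first $j$ steps of a cycle. Call a cycle *short* if $\ell\le\alpha^{-1/8}$. Call a nonzero state *regular* if $|y|\le\alpha^{3/2}\|\xi\|$.

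Consider a short cycle that starts at a regular state. All estimates are homogeneous, so we take $\|\xi\|=1$. As long as the state has norm at most 2, (20) gives $y_j=O(\ell\alpha)$ and $\xi_j-\xi=O(\ell^2\alpha)$ after $j$ steps. Both are $O(\alpha^{3/4})$, so the norm stays below 2 throughout the cycle. Substituting these bounds back into (20) yields
$$
x_\ell=x-\epsilon\alpha r_\ell\,p+O(\ell^3\alpha^2),\qquad y_j=-\epsilon\alpha\omega r_j\,p+O(\alpha^{3/2})\ \ (j<\ell),\qquad y_\ell=O(\alpha^2).
$$
Summing the increments of $p$ and using $\sigma\omega<0$, we obtain
$$
\xi_\ell=\xi+\alpha Z\xi+O(\alpha^{11/8}),\qquad
Z=\begin{pmatrix}0&-\epsilon r_\ell\\ \rho\kappa\ell&\ \rho\epsilon|\sigma\omega|\sum_{j<\ell}r_j\end{pmatrix}. \tag{22}
$$
In particular, the cycle ends at a regular state.

The matrix $\bar Z=\mathbb EZ$, averaged over all cycles, does not depend on $\alpha$. Its trace and determinant are positive, so both eigenvalues have positive real part. Hence there is a positive definite $Q$ with $Q\bar Z+\bar Z^\top Q=I$. Set $\|X\|_*^2=\xi^\top Q\xi+y^2$. By (22) and $\|Z\|=O(\ell^2)$, a short cycle from a regular state changes $\log\|X\|_*$ by
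$$
\alpha\,\frac{\xi^\top QZ\xi}{\xi^\top Q\xi}+O(\alpha^{11/8}). \tag{23}
$$
Averaged over all cycles, the first term equals $\alpha\|\xi\|^2/(2\xi^\top Q\xi)\ge2c_2\alpha$.

*Step 3: return to regular states.* Start at any $X\ne0$. By (20), the cycles with index sequences $(2)$ and $(1,2)$ end with
$$\xi_\ell=(x,p)+O(\alpha\|X\|)\qquad\text{and}\qquad\xi_\ell=(x,p+\rho\sigma y)+O(\alpha\|X\|),$$
respectively. Both end with $y_\ell=O(\alpha^2\|X\|)$. Since $\rho\sigma\ne0$, one of the two displayed vectors has norm at least $c_3\|X\|$. So, from any nonzero state, a cycle ends at a regular state with probability at least $N^{-2}$.

*Step 4: drift.* Define
$$
W(X)=\log\|X\|_*-2N^3\lambda\,\mathbf 1_{\{X\text{ is not regular}\}} .
$$
By (21), one cycle changes $W$ by at most $\lambda(\ell+2N^3)$ in absolute value. From a state that is not regular, Step 3 shows that the expected change is at least $-N\lambda+2N\lambda=N\lambda$. From a regular state, (23) applies to the short cycles. The other cycles contribute $o(\alpha)$, both to the change of $W$ and to the mean of the first term of (23), because $\ell$ has a geometric tail.

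Thus, for small $\alpha$, the conditional expected change of $W$ over a cycle is at least $c_2\alpha$ from every nonzero state. The conditional second moments are uniformly bounded. By the strong law for martingale differences, the value $W_j$ after $j$ cycles satisfies $\liminf_jW_j/j\ge c_2\alpha$ almost surely.

Almost surely, cycle $j$ ends at time $Nj+o(j)$ and has length $o(j)$. Together with (21), this gives $\liminf_kk^{-1}\log\|X^k\|\ge c_2\alpha/N$. ∎

## References

[1] D. Zhu and L. Zhao, "Stochastic primal-dual coordinate method with large step size for composite optimization with composite cone-constraints," arXiv:1905.01020, 2019.

[2] D. Zhu and L. Zhao, "Linear convergence of randomized primal-dual coordinate method for large-scale linear constrained convex programming," *Proc. ICML*, 2020; arXiv:2008.12946.

[3] G. Cohen and D. Zhu, "Decomposition coordination methods in large scale optimization problems: the nondifferentiable case and the use of augmented Lagrangians," *Advances in Large Scale Systems*, vol. 1, 1984.

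[4] X. Gao, Y. Xu and S. Zhang, "Randomized primal-dual proximal block coordinate updates," arXiv:1605.05969, 2016.

[5] Y. Xu, "First-order methods for constrained convex programming based on linearized augmented Lagrangian function," arXiv:1711.08020, 2017.

[6] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, vol. 28, 2018.

[7] E. Yazdandoost Hamedani, A. Jalilzadeh, N. S. Aybat and U. V. Shanbhag, "Iteration complexity of randomized primal-dual methods for convex-concave saddle point problems," arXiv:1806.04118, 2018.

[8] T. Gao, S. Lu, J. Liu and C. Chu, "Randomized Bregman coordinate descent methods for non-Lipschitz optimization," arXiv:2001.05202, 2020.

[9] C.-P. Lee and S. J. Wright, "Inexact variable metric stochastic block-coordinate descent for regularized optimization," arXiv:1807.09146, 2018.

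[10] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, 2000.

[11] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

[12] A. Alacaoglu, O. Fercoq and V. Cevher, "On the convergence of stochastic primal-dual hybrid gradient," *SIAM J. Optim.*, vol. 32, 2022.

[13] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[14] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function," *Math. Program.*, vol. 144, 2014.

[15] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, "Differential privacy under continual observation," *Proc. STOC*, 2010.

[16] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

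[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Proc. NeurIPS*, 2016.

[18] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, 1993.

[19] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.
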